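\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{times}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Most Large Correlation Matrices Are Spearman's Rho Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dimension $d\ge10$, some linear correlation matrices are not Spearman's rho matrices. We show that, as $d\to\infty$, they occupy a fraction $e^{-\Theta(d)}$ of the volume of all correlation matrices. More generally, we consider the sample correlation matrix of $d$ independent normal variables computed from $n+1$ observations. With probability exponentially close to one as $n\to\infty$, it is exactly a Spearman's rho matrix if $d\le 6n$, although it is singular for $d>n$, and it is not one if $d\ge22n$. The main tool is a deterministic theorem that converts approximate solutions of the compatibility problem into exact ones, for matrices with bounded spectrum, small off-diagonal entries and a restricted eigenvalue property.
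\end{abstract}

\section{Introduction}

\subsection{Origin of the question}

Dependence models are often specified through a matrix of pairwise Spearman's rank correlations. \cite{EMS02} asked whether every linear correlation matrix can be attained in this way, motivated by matrices estimated from data. \cite{WWW19} answered in the negative, using twelve symmetrically placed unit vectors in $\R^4$.

A counter-example does not tell the modeller how often the difficulty occurs. This paper studies the next question: \emph{is a typical correlation matrix a rank correlation matrix?}

We take the Gram matrix of $d$ independent uniformly distributed unit vectors in $\R^n$. This is the random counterpart of the construction in \cite{WWW19}. It has the law of the sample correlation matrix of $d$ independent normal variables with $n+1$ observations, and for $n=d+1$ it is uniformly distributed over all $d\times d$ correlation matrices. Theorem \ref{th:main} shows that, for large $n$, the answer depends on the ratio $d/n$. It is positive for $d\le6n$, where the failure probability is $e^{-\Theta(n)}$ as soon as $d\ge 10$. It is negative for $d\ge 22n$. In particular, incompatible matrices form an exponentially small part of all correlation matrices (Corollary \ref{cor:vol}). We do not locate the transition inside the remaining interval.

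The difficulty is exactness. For $d>n$ the matrix lies on the boundary of the set of correlation matrices. A copula attaining it must live on a prescribed $n$-dimensional affine subspace, and it must match all $d(d-1)/2$ correlations.

\subsection{Known results and related literature}

Every correlation matrix is a Spearman's rho matrix for $d\le9$ \citep{DL15}. After the counter-example of \cite{WWW19} for $d\ge12$, \cite{WZ26} found one for $d=10$, and \cite{P26} independently treated $d=11$. \cite{WZ26} also showed that some natural estimators are incompatible with positive probability. For random matrices, the experiments of \cite{GH03} show that the usual construction through a Gaussian copula fails more and more often as the dimension grows. This leaves open whether another copula succeeds.

Kendall's tau matrices are the correlation matrices of symmetric vectors of signs \citep{MNS22}. Multiplying such a vector by one independent centered uniform variable shows that they are Spearman's rho matrices. A recent preprint \citep{Cut26} studies how often a uniformly drawn correlation matrix is a Kendall's tau matrix, with computations up to dimension 84. Lower bounds on that frequency apply to our problem as well, so we claim no priority for the qualitative statement that most correlation matrices are compatible. For $d>n\ge2$ this route is closed, because the range of our matrix almost surely contains no vector of signs.

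Our probabilistic estimates come from projection pursuit. \cite{BKN18} and \cite{MZ22} ask which empirical distributions can be obtained by projecting a normal sample, of size proportional to its dimension, on a well-chosen direction. \cite{MZ22} give an inner bound by the second moment method and an outer bound in Wasserstein distance, and we use both ideas. The role of matching Hermite moments in such second moment calculations appears in \cite{DKS17}. Those works concern single directions and approximate distributions. Here we need a probability distribution on directions whose covariance matrix and $d$ projections are all exactly prescribed. Theorem \ref{th:exact} supplies this step.

\section{Compatibility of random correlation matrices}

Let $\mathcal P_d$ be the set of $d\times d$ correlation matrices and $\mathcal S_d$ the set of Spearman's rho matrices. Put $b=\sqrt3$ and $J=[-b,b]$, and let $U$ be the uniform law on $J$, which has variance one. Then $\mathcal S_d$ is the set of covariance matrices of random vectors with all margins $U$. It is a closed convex subset of $\mathcal P_d$.

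We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The Wasserstein distances are $W_1$ and $W_2$, and $\gamma_s$ is the density of the normal law $\mathrm N(0,s)$ with variance $s$. Let $\mathcal A_{d,n}$ be the set of $d\times n$ matrices $A$ whose rows $a_1^\T,\dots,a_d^\T$ are unit vectors. We start from the following criterion.

\begin{lemma}[\citealp{WWW19}, Theorem 2.2]\label{lem:www}
Let $A\in\mathcal A_{d,n}$ have rank $n$. Then $AA^\T\in\mathcal S_d$ if and only if there is a random vector $V$ in $\R^n$ with $\E[VV^\T]=I_n$ and $a_i^\T V\sim U$ for all $i$.
\end{lemma}

Let $R_{d,n}=AA^\T$, where the rows of $A\in\mathcal A_{d,n}$ are independent and uniform on the unit sphere. For $n\ge d$, the density of $R_{d,n}$ on $\mathcal P_d$ is proportional to
\begin{equation}\label{eq:density}
(\det R)^{(n-d-1)/2};
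\end{equation}
see \citet[Section 5.1]{M82}.

Let $\mathrm{He}_k$ be the monic Hermite polynomials for $\mathrm N(0,1)$. If $X$ has a symmetric law $F$ on $J$ with a bounded density and variance $\tau$, define
$$
\Psi_F(q)=\sum_{k\ge0}\frac{\big(\E[\mathrm{He}_k(X/\sqrt\tau)]\big)^2}{k!}\,q^k,\qquad |q|\le1 .
$$
The constant term is $1$, and the terms with $k$ odd or $k=2$ vanish. By Parseval's identity, $\Psi_F(1)=\int f^2/\gamma_1<\infty$, where $f$ is the density of $X/\sqrt\tau$. Our two constants are
$$
\alpha_-=\inf_{0<q<1}\frac{-\log(1-q^2)}{2\log\Psi_U(q)},
\qquad
\alpha_+=\frac1{2-2\sqrt{3/\pi}}=21.93\ldots
$$
Lemma \ref{lem:six} below shows that $\alpha_->6$.

\begin{theorem}\label{th:main}
In each of the following statements, $c$, $C$ and $n_0$ are positive constants depending only on $\alpha$.
\begin{enumerate}[(i)]
\item If $0<\alpha<\alpha_-$, in particular if $\alpha=6$, then
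$$e^{-Cn}\le\PP(R_{d,n}\notin\mathcal S_d)\le e^{-cn}\qquad\text{for } n\ge n_0,\ 10\le d\le\alpha n.$$
\item If $\alpha>\alpha_+$, in particular if $\alpha=22$, then
$$\PP(R_{d,n}\in\mathcal S_d)\le e^{-cn}\qquad\text{for } n\ge n_0,\ d\ge\alpha n.$$
\end{enumerate}
\end{theorem}

By \eqref{eq:density}, the case $n=d+1$ is a statement about volume in $\R^{d(d-1)/2}$.

\begin{corollary}\label{cor:vol}
There are $c,C>0$ such that, for all sufficiently large $d$,
$$e^{-Cd}\le\frac{\vol(\mathcal P_d\setminus\mathcal S_d)}{\vol(\mathcal P_d)}\le e^{-cd}.$$
\end{corollary}

Part (i) of Theorem \ref{th:main} is proved in Sections \ref{sec:exact} and \ref{sec:pos}, and part (ii) in Section \ref{sec:neg}. We first verify the numerical bound.

\begin{lemma}\label{lem:six}
$\alpha_->6$.
\end{lemma}

\begin{proof}
For even $k$ and $X\sim U$ we have $\E[\mathrm{He}_k(X)]=\mathrm{He}_{k+1}(b)/(b(k+1))$. For $k=4,6,8,10,12$, the Hermite recurrence gives
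$$\mathrm{He}_{k+1}(b)/b=-6,\ 48,\ -324,\ 1728,\ 1080.$$
The corresponding coefficients of $\Psi_U$ are at most $0.06$, $0.0654$, $0.0322$, $0.0069$ and $0.0001$. Moreover,
$$\Psi_U(1)=\sqrt{\frac\pi6}\sum_{j\ge0}\frac{(3/2)^j}{j!\,(2j+1)}<1.33.$$
Put $x=q^2$. Comparing partial sums of coefficients, we obtain
$$\Psi_U(q)\le B(x):=1+0.06x^2+0.066x^3+0.033x^4+0.007x^5+0.164x^7.$$
Both $B$ and $(1-x)^{-1/12}$ are convex. To compare them on an interval, it therefore suffices to compare $B$ with one tangent of $(1-x)^{-1/12}$ at the two endpoints. The table gives the endpoint values.
\begin{center}
\begin{tabular}{cccc}
interval & tangent taken at & $B$ at most & tangent at least\\ \hline
$[0,0.6]$ & $0$ & $1,\ 1.046$ & $1,\ 1.05$\\
$[0.6,0.85]$ & $0.75$ & $1.046,\ 1.157$ & $1.066,\ 1.159$\\
$[0.85,0.95]$ & $0.9$ & $1.157,\ 1.258$ & $1.161,\ 1.262$\\
$[0.95,1]$ & $0.95$ & $1.258,\ 1.33$ & $1.283,\ 1.39$
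\end{tabular}
\end{center}
Thus $\Psi_U(q)<(1-q^2)^{-1/12}$ on $(0,1)$, so the ratio defining $\alpha_-$ exceeds $6$ there. This ratio is continuous and tends to infinity at both endpoints, so its infimum is attained.
\end{proof}

\section{From approximate to exact compatibility}\label{sec:exact}

The matrix $A$ is deterministic in this section. For $L\ge1$, call $A\in\mathcal A_{d,n}$ \emph{$L$-regular} if
\begin{equation}\label{eq:reg}
\|A\|\le L\qquad\text{and}\qquad |y|\le L\left(|A^\T y|+\frac{\|y\|_1}{\sqrt d}\right)\quad\text{for all }y\in\R^d.
\end{equation}
The second requirement is a restricted eigenvalue condition on $AA^\T$. It allows this matrix to be singular.

Let $F$ be a symmetric law on $J$ with variance $\tau$. A random vector $V$ in $\R^n$ is a \emph{$\delta$-realization of $F$} for $A$ if $\|AV\|_\infty\le b+\delta$ almost surely and
$$
\|\E[VV^\T]-\tau I_n\|\le\delta,\qquad \max_i W_1\big(\mathrm{law}(a_i^\T V),F\big)\le\delta .
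$$
We apply this notion to the uniform law with a small normal component removed. For $0<p\le\sigma/2$, let $U_{\sigma,p}$ be the law on $J$ with density proportional to the positive function $1/(2b)-p\gamma_{\sigma^2}$. The removed component provides room to correct every error.

\begin{theorem}\label{th:exact}
For every $L\ge1$ there is $\sigma\in(0,1)$ such that, for every $p\in(0,\sigma/2]$, there is $\delta=\delta(L,p)>0$ with the following property. Let $d\ge\sigma^{-6}$, and let $A\in\mathcal A_{d,n}$ be $L$-regular of rank $n$, with $|a_i^\T a_j|\le\sigma^3$ for $i\ne j$. If $U_{\sigma,p}$ has a $\delta$-realization for $A$, then $AA^\T\in\mathcal S_d$.
\end{theorem}

It is essential that $\delta$ does not depend on $d$ or $n$. The proof uses two lemmas. The first prescribes some coordinates of $Ar$ while controlling all the others. Statements like its part (a) are familiar from compressed sensing and Kashin representations \citep{CT05,LV10}.

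\begin{lemma}\label{lem:interp}
Let $A\in\mathcal A_{d,n}$ be $L$-regular, and let $S\subset\{1,\dots,d\}$ have $\beta d$ elements.
\begin{enumerate}[(a)]
\item Suppose $\beta\le1/(4L^2)$. Then $|y|\le2L|A^\T y|$ for $y$ supported on $S$. For every $e\in\R^d$ there is $r\in\R^n$ with
$$(Ar)_S=e_S,\qquad |r|\le2L|e|,\qquad \|Ar-e\|_\infty\le2L|e|/\sqrt d.$$
\item Suppose $0<\beta\le1/(8L^2)$. There is an odd $2L$-Lipschitz map $r:J^S\to\R^n$ such that $(Ar(e))_S=e$ and $|a_j^\T r(e)|\le14L^3\sqrt\beta$ for $j\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\|y_S\|_1/\sqrt d\le|y|/(2L)$, condition \eqref{eq:reg} gives
$$|y|\le2L\big(|A^\T y|+\|y_{S^c}\|_1/\sqrt d\,\big)\qquad\text{for all }y.$$
This proves the first assertion. It also shows that $y\mapsto e^\T y$ is bounded by the support function of the compact convex set
$$\big\{Ar+z:\ |r|\le2L|e|,\ z_S=0,\ \|z\|_\infty\le2L|e|/\sqrt d\,\big\}.$$
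Hence $e$ belongs to this set.

(b) Put $\eta=14L^3\sqrt\beta$. Let $r(e)$ be the vector of least norm with $(Ar)_S=e$ and $|a_j^\T r|\le\eta$ for $j\notin S$. We have $|e|^2\le3\beta d$. By (a), applied to $e$ extended by zero, $r(e)$ exists and $|r(e)|\le2L|e|$. It is odd by uniqueness. The number of active inequality constraints is at most
$$|Ar(e)|^2/\eta^2\le12L^4\beta d/\eta^2\le d/(16L^2).$$

By the Karush--Kuhn--Tucker conditions, $r=r(e)$ equals $A^\T y$ for some $y$ such that, for $j\notin S$, we have $y_j=0$ if the constraint is inactive, and $y_j\,a_j^\T r\le0$ otherwise. Write $r'=r(e')=A^\T y'$ in the same way. The sign conditions give $(y_j-y_j')\,a_j^\T(r-r')\le0$ for $j\notin S$. The support of $y-y'$ has at most $d/(4L^2)$ elements, so by (a),
$$|r-r'|^2=(y-y')^\T A(r-r')\le|y-y'|\,|e-e'|\le2L\,|r-r'|\,|e-e'|.\qedhere$$
\end{proof}

The second lemma forces all $d$ projections of a normal vector to be bounded, at a cost that does not depend on $d$.

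\begin{lemma}\label{lem:gauss}
For $L\ge1$ there is $t_0$ such that the following holds. Let $A\in\mathcal A_{d,n}$ with $\|A\|\le L$, let $s>0$ and $0\preceq\Sigma\preceq s^2I_n$, and let $t\ge t_0$ and $\epsilon=e^{-t^2/4}$. There is a centered random vector $G$ with values in the range of $\Sigma$ such that
$$\|AG\|_\infty\le ts,\qquad(1-\epsilon)\Sigma\preceq\E[GG^\T]\preceq\Sigma,$$
and $\mathrm{law}(a_i^\T G)\le(1+\epsilon)\,\mathrm N(0,a_i^\T\Sigma a_i)$, as measures, for every $i$.
\end{lemma}

\begin{proof}
We may take $s=1$. Put $z_i=\Sigma^{1/2}a_i$, so that $|z_i|\le1$ and $\sum_iz_iz_i^\T\preceq L^2I_n$. Let
$$\varphi(x)=-3\log\big(1-(|x|-t+1)_+^3\big)\quad\text{for }|x|<t,$$
and $\varphi=\infty$ elsewhere. This function is even and convex, and vanishes on $[1-t,t-1]$. The function $e^{-\varphi}$ is twice continuously differentiable on $\R$, and $\varphi''e^{-\varphi}\le45$ on $(-t,t)$. Let $Z$ have density proportional to
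$$\exp\Big(-|z|^2/2-\sum_i\varphi(z_i^\T z)\Big),$$
and set $G=\Sigma^{1/2}Z$. Clearly $G$ is centered and $\|AG\|_\infty\le t$. Below, $g$ is a standard normal variable and $C$ denotes absolute constants.

By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave. Hence, if $z_i\neq0$, the density of $z_i^\T Z$ is $\gamma_{|z_i|^2}e^{-\varphi}$ times an even log-concave function, which is nonincreasing on $[0,\infty)$. For $t\ge2$ it follows that
$$\E[\varphi''(z_i^\T Z)]\le45\,\frac{\PP(|g|>t-1)}{\PP(|g|\le t-1)}\le90e^{-(t-1)^2/2}.$$
Put $\epsilon_0=90L^2e^{-(t-1)^2/2}$. We now use the Cram\'er--Rao argument. For the score $Y=Z+\sum_i\varphi'(z_i^\T Z)z_i$, integration by parts gives
$$\E[YZ^\T]=I_n,\qquad \E[YY^\T]=I_n+\sum_i\E[\varphi''(z_i^\T Z)]z_iz_i^\T\preceq(1+\epsilon_0)I_n.$$
By the Cauchy--Schwarz inequality, $\E[(\theta^\T Z)^2]\ge1-\epsilon_0$ for every unit vector $\theta$.

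The density of $\theta^\T Z$ is $\gamma_1\ell$, with $\ell$ even and log-concave. Therefore
$$0\le\E\big[|1-g^2|\,|\ell(g)-\ell(1)|\big]=1-\E[(\theta^\T Z)^2]\le\epsilon_0.$$
In particular $(1-\epsilon_0)I_n\preceq\E[ZZ^\T]\preceq I_n$. Restricting the expectation to $|g|\ge2$ gives $\ell(1)-\ell(2)\le C\epsilon_0$.

We claim that $\E|\ell(g)-\ell(1)|\le C\epsilon_0$. The last display bounds the contributions of $|g|\le1/2$ and $|g|\ge2$. By monotonicity, the contribution of $1/2\le|g|\le1$ is at most that of $|g|\le1/2$, and the contribution of $1\le|g|\le2$ is at most $\ell(1)-\ell(2)$. This proves the claim.

Since $\E[\ell(g)]=1$, both $\ell(1)$ and $\ell(2)$ are within $C\epsilon_0$ of $1$. For small $\epsilon_0$, log-concavity yields
$$\sup\ell=\ell(0)\le\ell(1)^2/\ell(2)\le1+C\epsilon_0.$$
Take $\theta=z_i/|z_i|$, and choose $t_0$ so that $C\epsilon_0\le\epsilon$ for $t\ge t_0$. The case $z_i=0$ is trivial.
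\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Constants $C$ depend only on $L$, and $\sigma$ is sufficiently small in terms of $L$. Write
$$\gamma=\gamma_{\sigma^2},\qquad\dot\gamma=\partial_s\gamma_s|_{s=\sigma^2},\qquad\epsilon=e^{-1/(8\sigma^2)}.$$
Suppose that $AA^\T\notin\mathcal S_d$. We derive a separating inequality and test it against three random vectors.

\medskip\noindent\emph{Step 1: separation.}
The polytope $K=\{v:\|Av\|_\infty\le b\}$ is compact, since $A$ has rank $n$. To each probability measure on $K$ associate its $d$ projections and its matrix of second moments. These data form a convex set, compact under weak convergence, which does not contain $(U,\dots,U,I_n)$ by Lemma \ref{lem:www}. The Hahn--Banach theorem gives continuous functions $f_i$ on $J$ and a symmetric matrix $M$ such that
$$\Phi(v):=\sum_if_i(a_i^\T v)+v^\T Mv<\sum_i\int f_i\dd U+\tr M\qquad(v\in K).$$

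By symmetry we may take the $f_i$ even. The inequality is preserved if we add a constant to $f_i$. It is also preserved if we add $\lambda x^2$ to $f_i$ and subtract $\lambda a_ia_i^\T$ from $M$. Since $\int_J(x^2-1)\dot\gamma\to1$ as $\sigma\to0$, we can thus arrange that
\begin{equation}\label{eq:sep}
\int_Jf_i=\int_Jf_i\dot\gamma=0\quad\text{for all }i,\qquad\Phi<\tr M\quad\text{on }K.
\end{equation}
Put $m_i=\max_Jf_i\ge0$ and
$$m=\sum_im_i,\qquad\Lambda=m+\|M\|_*,\qquad\Gamma=\sum_i\int_Jf_i\gamma.$$
If $\Lambda=0$, then $M$ and all $f_i$ vanish, contradicting the strict inequality. So $\Lambda>0$. We shall show that $\Lambda\le C\sigma\Lambda$.

We record two estimates. Note that $\int_J(m_i-f_i)=2bm_i$ and $\int_J|f_i|\le4bm_i$. Suppose that $X$ takes values in $J$ and has density at most $\rho+\eta$ there, where $\eta\ge0$ is a constant and $\int_J\rho\le1$. Integrating the nonnegative function $m_i-f_i$ gives
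\begin{equation}\label{eq:dom}
\E[f_i(X)]\ge\int_Jf_i\rho-2b\eta m_i.
\end{equation}

Next let $s\in[\sigma^2/(4L^2),2\sigma^2]$, and let $w$ be a bounded symmetric random variable. Taylor's formula and the identity $\gamma_s''=2\partial_s\gamma_s$ give, uniformly in $x$,
$$\big|\E[\gamma_s(x-w)]-\gamma(x)-(s-\sigma^2+\E[w^2])\dot\gamma(x)\big|\le C\sigma^{-5}\big((s-\sigma^2)^2+\E[w^4]\big).$$
The term containing $\dot\gamma$ integrates to zero against $f_i$. Consequently, if $\zeta$ is independent of $w$, $\mathrm{law}(\zeta)\le(1+\epsilon)\mathrm N(0,s)$ and $w+\zeta\in J$, then \eqref{eq:dom} yields
\begin{equation}\label{eq:taylor}
\E[f_i(w+\zeta)]\ge\int_Jf_i\gamma-C\sigma^{-5}\big((s-\sigma^2)^2+\E[w^4]+\epsilon\big)m_i.
\end{equation}

\medskip\noindent\emph{Step 2: the approximate realization.}
Let $u_p$ and $\tau$ be the density and variance of $U_{\sigma,p}$, and let $V$ be a $\delta$-realization. For small $\kappa>0$, take $G$ independent of $V$ from Lemma \ref{lem:gauss}, with $\Sigma=\kappa^4I_n$, $s=\kappa^2$ and $t=1/\kappa$. If $\delta\le\kappa/2$, then $V'=(1-\kappa)V+G$ takes values in $K$. The density of $a_i^\T V'$ at $x\in J$ is at most
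$$\big(1+e^{-1/(4\kappa^2)}\big)\left(\int_J\gamma_{\kappa^4}\big(x-(1-\kappa)y\big)u_p(y)\dd y+\delta\|\gamma_{\kappa^4}'\|_\infty\right).$$
The formula defining $u_p$ extends it to a positive, bounded, uniformly continuous function on $\R$. Extending the integral to $\R$ increases it, and the result tends to $u_p(x)$ uniformly on $J$ as $\kappa\to0$.

Thus, by choosing first $\kappa$ and then $\delta$, in terms of $L$ and $p$ only, we make both the excess of these densities over $u_p$ and $\|\E[V'V'^\T]-\tau I_n\|$ as small as we wish. By \eqref{eq:sep} and \eqref{eq:dom}, we can fix $\delta$ so that
\begin{equation}\label{eq:approx}
\sum_i\int_Jf_iu_p+\tau\tr M\le\tr M+\tfrac12p\sigma^{19}\Lambda.
\end{equation}
Let $\mu_0=\int_J\gamma$ and $\mu_2=\int_Jx^2\gamma$. By the definition of $u_p$,
$$(1-p\mu_0)\sum_i\int_Jf_iu_p=-p\Gamma,\qquad(1-p\mu_0)\tau=1-p\mu_2.$$
Multiplying \eqref{eq:approx} by $(1-p\mu_0)/p$ gives $(\mu_0-\mu_2)\tr M-\Gamma\le\sigma^{19}\Lambda/2$. Since $\mu_0-\mu_2$ differs from $1-\sigma^2$ by less than $\sigma^{19}/2$, we obtain
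\begin{equation}\label{eq:Gamma}
\Gamma\ge(1-\sigma^2)\tr M-\sigma^{19}\Lambda.
\end{equation}

\medskip\noindent\emph{Step 3: the matrix $M$ is small.}
Choose a symmetric matrix $B$ with $\|B\|\le1$ and $\tr(MB)=\|M\|_*$. Apply Lemma \ref{lem:gauss} with $\Sigma=\sigma^2(I_n+\sigma^{10}B)$, $s=\sqrt2\sigma$ and $t=1/s$. The resulting vector $G$ takes values in $K$, and the error in the lemma is our $\epsilon$. By \eqref{eq:taylor} with $w=0$,
$$\tr M>\E[\Phi(G)]\ge\Gamma-C\sigma^{19}m+\sigma^2\tr M+(\sigma^{12}-2\epsilon\sigma^2)\|M\|_*.$$
Together with \eqref{eq:Gamma}, this gives
\begin{equation}\label{eq:M}
\|M\|_*\le C\sigma^7\Lambda\qquad\text{and hence}\qquad\Gamma\ge-C\sigma^7\Lambda.
\end{equation}

\medskip\noindent\emph{Step 4: the functions $f_i$ are small.}
Fix a set $S$ of $\lceil\sigma^6d\rceil=\beta d$ indices, so that $\sigma^6\le\beta\le2\sigma^6$. For $i\in S$, let $x_i\in[0,b]$ maximize $f_i$. Let $e_i$ be the point of $[-x_i,x_i]$ nearest to $3g_i$, where the $g_i$ are independent standard normal variables. The function $m_i-f_i$ vanishes at $\pm x_i$, and between these points $e_i$ has density at most $1/(3\sqrt{2\pi})$. Hence
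$$\E[f_i(e_i)]\ge m_i-\frac{2bm_i}{3\sqrt{2\pi}}\ge\frac{m_i}2.$$
Let $r=r(e)$ be given by Lemma \ref{lem:interp}(b). It is an odd $6L$-Lipschitz function of $(g_i)_{i\in S}$, so the Gaussian Poincar\'e inequality gives $\E[rr^\T]\preceq36L^2I_n$.

Let $\Pi$ be the orthogonal projection on the span of $\{a_i:i\in S\}$. Take $G$ independent of $r$ from Lemma \ref{lem:gauss}, with $\Sigma=\sigma^2(I_n-\Pi)$ and with $s,t$ as in Step 3. Put $V_S=r+G$. For $i\in S$ we have $a_i^\T V_S=e_i$. For $j\notin S$ we have $|a_j^\T V_S|\le14L^3\sqrt\beta+1\le b$. So $V_S\in K$, and $\|\E[V_SV_S^\T]\|\le C$.

For $j\notin S$, put $\pi_j=|\Pi a_j|^2$. The first assertion of Lemma \ref{lem:interp}(a), applied to $S\cup\{j\}$ and to $S$, gives
$$1-\pi_j\ge\frac1{4L^2},\qquad\pi_j\le4L^2\sum_{i\in S}(a_i^\T a_j)^2.$$
We may therefore use \eqref{eq:taylor} with $w=a_j^\T r$ and variance $\sigma^2(1-\pi_j)$:
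$$\E[f_j(a_j^\T V_S)]\ge\int_Jf_j\gamma-C\sigma^{-5}(\pi_j^2+\beta^2+\epsilon)m_j.$$

Now choose $S$ uniformly among the sets of its size. We have $\sum_i(a_i^\T a_j)^2\le L^2$, and $(a_i^\T a_j)^2\le\sigma^6$ for $i\ne j$. Hence the average of $\pi_j^2\mathbf 1_{\{j\notin S\}}$ is at most $C(\beta^2+\beta\sigma^6)\le C\sigma^{12}$. Averaging the inequality $\tr M>\E[\Phi(V_S)]$ over $S$ gives
$$\tr M>\frac\beta2m+(1-\beta)\Gamma-C\sigma^7m-C\|M\|_*.$$
By \eqref{eq:M}, it follows that $\sigma^6m\le C\sigma^7\Lambda$. Thus $\Lambda=m+\|M\|_*\le C\sigma\Lambda$, which is impossible for small $\sigma$.
\end{proof}

\section{A positive answer for $d\le6n$}\label{sec:pos}

We obtain approximate realizations by reweighting the uniform measure on a sphere, with one factor for each row of $A$. Each factor leaves the second moments unchanged, and this makes the errors very small. In this section $A$ has independent uniform rows and $d=\lfloor\alpha n\rfloor$, with $\alpha\ge6$ fixed.

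\begin{lemma}\label{lem:second}
Let $F$ be a symmetric law on $J$ with a bounded density and variance $\tau$. Suppose that
\begin{equation}\label{eq:cond}
\Psi_F(q)^\alpha\sqrt{1-q^2}<1\qquad\text{for }0<q\le1.
\end{equation}
For every $\eta>0$ there are Borel sets $\mathcal G_n\subset\mathcal A_{d,n}$ with $\PP(A\in\mathcal G_n)\to1$, such that every matrix in $\mathcal G_n$ admits an $\eta$-realization $V$ of $F$ with $|V|^2=\tau n$.
\end{lemma}

\begin{proof}
Let $f$ be the density of $F$ rescaled to variance one. Let $\omega$ be the uniform probability measure on the sphere of radius $\sqrt n$, and $p_n$ the density of its one-dimensional projections. The density $p_n$ has variance one and tends to $\gamma_1$ locally uniformly. For large $n$, put
$$w=f/p_n,\qquad\nu(\mathrm dv)=\prod_{i=1}^dw(a_i^\T v)\,\omega(\mathrm dv).$$

We use three classical formulas for the Gegenbauer polynomials $P_k$ of the sphere in $\R^n$, normalized by $P_k(1)=1$; see \citet[Chapters 6 and 9]{AAR99}. Let $\xi$ be a coordinate of a uniform unit vector in $\R^{n-1}$. Laplace's formula and the product formula state that
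\begin{equation}\label{eq:geg}
P_k(q)=\E\Big[\big(q+\mathrm i\sqrt{1-q^2}\,\xi\big)^k\Big],\qquad\E\big[P_k\big(s^2+(1-s^2)\xi\big)\big]=P_k(s)^2.
\end{equation}
Let $c_{k,n}$ be the coefficients of $w$ in the orthonormal polynomials of $p_n$. For $|v|=|v'|=\sqrt n$ and $q=v^\T v'/n$, the Funk--Hecke formula gives
$$\E[w(a_1^\T v)w(a_1^\T v')]=1+\psi(q),\qquad\psi(q)=\sum_{k\ge4}c_{k,n}^2P_k(q).$$
The terms $k=1,2,3$ are absent because $f$ and $p_n$ have the same first three moments.

By Laplace's formula, $|P_k(q)|\le\E[(q^2+\xi^2)^2]$ for $k\ge4$. Also $\sum_kc_{k,n}^2=\int f^2/p_n\to\Psi_F(1)$. Hence
\begin{equation}\label{eq:psi}
\sup_{k\ge4}|P_k(q)|+|\psi(q)|\le C(q^4+n^{-2}),
\end{equation}
where constants depend on $F$ and $\alpha$. For fixed $k$, as $n\to\infty$, $P_k(q)\to q^k$ uniformly and $c_{k,n}^2$ tends to the $k$th coefficient of $\Psi_F$. Since the sums of the coefficients also converge, $1+\psi\to\Psi_F$ uniformly on $[-1,1]$.

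For $l\in\{d-1,d\}$, Taylor's formula gives
$$|(1+\psi)^l-1-l\psi|\le Q:=d^2\psi^2\max(1,1+\psi)^d.$$
Suppose that $q\in[-1,1]$ is random and $|q-z|\le C/n$, where $z$ has density at most $C\sqrt n(1-z^2)^{(n-4)/2}$ on $[-1,1]$. We claim that
\begin{equation}\label{eq:rem}
\E[(1+nq^2)Q(q)]\le Cn^{-2}.
\end{equation}
Fix a sufficiently small $z_0>0$. By \eqref{eq:psi}, the contribution of $|z|\le z_0$ is at most
$$C\int_{\R}(1+nz^2)\,n^2(z^8+n^{-4})\sqrt n\,e^{-nz^2/4}\dd z\le Cn^{-2}.$$
On $z_0\le|z|\le1$, the quantity $\max(1,1+\psi(q))^{d/(n-4)}\sqrt{1-z^2}$ converges uniformly to $\Psi_F(z)^\alpha\sqrt{1-z^2}$. By \eqref{eq:cond} this limit has maximum less than one, so the contribution of this range is exponentially small. This proves \eqref{eq:rem}.

\emph{Second moments.} Let $q=v^\T v'/n$, with $v,v'$ independent of law $\omega$. Then
$$\E\left\|\int(vv^\T-I_n)\,\nu(\mathrm dv)\right\|_F^2=\E\big[(n^2q^2-n)(1+\psi(q))^d\big].$$
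The polynomial $n^2q^2-n$ is a multiple of $P_2$, so it is orthogonal to $1$ and to $\psi$. By \eqref{eq:rem}, the right side is at most $C/n$.

\emph{Margins.} The image of $\nu$ under $v\mapsto a_i^\T v$ has density $f(x)Z_i(x)$, where $Z_i(x)$ is the average of $\prod_{j\ne i}w(a_j^\T v)$ over the slice $\{a_i^\T v=x\}$ of the sphere. We have $\E[Z_i(x)]=1$ and
$$\E[Z_i(x)^2]=\E\big[(1+\psi(q_x))^{d-1}\big],\qquad q_x=\frac{x^2}n+\Big(1-\frac{x^2}n\Big)\xi.$$
By \eqref{eq:geg} and \eqref{eq:psi}, uniformly for $x$ in the support of $f$,
$$\E[\psi(q_x)]=\sum_{k\ge4}c_{k,n}^2P_k(x/\sqrt n)^2\le Cn^{-4}.$$
With \eqref{eq:rem}, this gives $\E[(Z_i(x)-1)^2]\le Cn^{-2}$, and therefore
$$\E\Big[\sum_{i=1}^d\int f\,(Z_i-1)^2\Big]\le C/n.$$

It follows that $\max_i\int f|Z_i-1|$ and $\|\int(vv^\T-I_n)\nu(\mathrm dv)\|_F$ tend to zero in probability. In particular the total mass of $\nu$ tends to one. Let $V/\sqrt\tau$ have the law obtained by normalizing $\nu$. All $a_i^\T V$ lie in $J$, where total variation controls $W_1$. So $V$ has the required properties with probability tending to one.
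\end{proof}

The remaining hypotheses of Theorem \ref{th:exact} follow from standard estimates.

\begin{lemma}\label{lem:regular}
There is $L=L(\alpha)$ such that the following holds for every $\mu>0$. For some $c=c(\alpha,\mu)>0$ and all large $n$, with probability at least $1-e^{-cn}$, the matrix $A$ is $L$-regular of rank $n$ and $|a_i^\T a_j|\le\mu$ for $i\ne j$.
\end{lemma}

\begin{proof}
The rank is $n$ almost surely, and $\PP(|a_i^\T a_j|>\mu)\le2e^{-n\mu^2/2}$. Obtain $A$ by normalizing the rows of a standard Gaussian matrix $H$. Outside an event of exponentially small probability, all rows of $H$ have length in $[\sqrt n/2,2\sqrt n]$ and $\|H\|\le(2+\sqrt\alpha)\sqrt n$. Then $\|A\|\le L_0:=4+2\sqrt\alpha$.

A given set of $k\le n/16$ rows of $H$ has least singular value at least $\sqrt n/2$, except with probability at most $e^{-n/32}$ \citep[Theorem II.13]{DS01}. Take $k=\lceil\beta_0n\rceil$, with $\beta_0=\beta_0(\alpha)$ so small that $k\le n/16$ and $\binom dk\le e^{n/64}$ for large $n$. A union bound shows that, outside another exponentially unlikely event, $|y|\le4|A^\T y|$ for all $y$ with at most $k$ nonzero entries.

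Split a general $y$ as $y'+y''$, where $y'$ keeps the $k$ entries of largest modulus. Then $|y''|\le\|y\|_1/\sqrt k$ and $|y'|\le4|A^\T y|+4L_0|y''|$. This gives \eqref{eq:reg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
We begin with the upper bound. Principal submatrices of Spearman's rho matrices are Spearman's rho matrices. We may therefore assume $6\le\alpha<\alpha_-$ and $d=\lfloor\alpha n\rfloor$. Take $L$ from Lemma \ref{lem:regular} and then $\sigma$ from Theorem \ref{th:exact}.

As $p\to0$, the standardized densities of $F=U_{\sigma,p}$ converge boundedly and almost everywhere to the density of $U$, and their supports stay in a fixed compact set. By Parseval's identity, $\Psi_F\to\Psi_U$ uniformly. In particular $\Psi_F(1)\le2$ for small $p$, so that $\Psi_F(q)\le1+q^4$. This gives \eqref{eq:cond} for $q^2<1/(2\alpha)$. On the remaining compact interval, \eqref{eq:cond} follows for small $p$ from uniform convergence and $\alpha<\alpha_-$. Fix such a $p$, and take $\delta$ from Theorem \ref{th:exact}.

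Let $\eta\in(0,1)$ be a small constant, and let $\mathcal G_n$ be as in Lemma \ref{lem:second}. For large $n$ this set has probability at least $1/2$. A product of unit spheres in $\R^n$, with the Euclidean product metric, satisfies Gaussian concentration at scale $n^{-1/2}$ regardless of the number of factors \citep[Chapters 2 and 5]{L01}. Hence, except with probability $2e^{-c\eta^2n}$, there is $A'\in\mathcal G_n$ with $\|A-A'\|_F\le\eta$. Fix such a pair, and assume that $A$ also satisfies the conclusion of Lemma \ref{lem:regular} with $\mu=\sigma^3$.

Let $V'$ be an $\eta$-realization of $F$ for $A'$ with $|V'|^2=\tau n$, and put $e=(A-A')V'$. Since $\tau\le3$, we have
$$|e|\le\eta\sqrt d,\qquad\E|e|^2\le\eta^2\|\E[V'V'^\T]\|\le4\eta^2.$$
Let $r$ be the vector of least norm satisfying Lemma \ref{lem:interp}(a) for this $e$ and $S=\emptyset$, and set $V=V'-r$. Then
$$\|AV-A'V'\|_\infty=\|e-Ar\|_\infty\le2L\eta,\qquad\E|V-V'|^2\le16L^2\eta^2.$$
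Thus $V$ is a $C\eta$-realization of $F$ for $A$, with $C$ depending only on $L$. Choose $\eta\le\delta/C$. Theorem \ref{th:exact} gives $AA^\T\in\mathcal S_d$, which proves the upper bound.

For the lower bound, $\mathcal S_{10}\ne\mathcal P_{10}$ by \citet[Theorem 1.1]{WZ26}. Since $\mathcal S_{10}$ is closed, its complement in $\mathcal P_{10}$ contains a ball on which the determinant is bounded away from zero. As $\det R\le1$ on $\mathcal P_{10}$, formula \eqref{eq:density} shows that the leading $10\times10$ block of $R_{d,n}$ lies in this ball with probability at least $e^{-Cn}$.
\end{proof}

\section{A negative answer for $d\ge22n$}\label{sec:neg}

When $d/n$ is large, the coordinates of every vector in the range of $A$ are close to normally distributed. The uniform law, however, stays at a positive distance from all normal scale mixtures. The next two lemmas quantify these facts.

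For $y\in\R^d$, let $\widehat F_y$ be the empirical distribution of its coordinates. The first lemma is the Wasserstein bound of \cite{MZ22}. We include the argument to record the probability.

\begin{lemma}\label{lem:gordon}
Fix $\alpha\ge1$ and $\epsilon>0$. Let $d=\lceil\alpha n\rceil$, and let $H$ be a $d\times n$ standard Gaussian matrix. For some $c>0$ and all large $n$, with probability at least $1-e^{-cn}$,
$$W_2\big(\widehat F_{Hv},\mathrm N(0,|v|^2)\big)\le(\alpha^{-1/2}+2\epsilon)|v|\qquad\text{for all }v\in\R^n.$$
\end{lemma}

\begin{proof}
Let $D(y)=W_2(\widehat F_y,\mathrm N(0,1))$ and $T=\{y:D(y)\ge\alpha^{-1/2}+2\epsilon\}$. Let $h\in\R^d$ and $g\in\R^n$ be independent standard normal vectors. The min--max comparison inequality of \cite{G88} gives
$$\PP(Hv\in T\text{ for some unit vector }v)\le2\,\PP\big(\mathrm{dist}(h,T)\le|g|\big).$$
Here one compares the processes $z^\T Hv-z^\T y$ and $z^\T h+g^\T v-z^\T y$, maximizing over unit vectors $z$ and minimizing over unit vectors $v$ and $y$ in a compact subset of $T$. One then exhausts $T$ by compact sets.

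The function $D$ is $d^{-1/2}$-Lipschitz and $\E[D(h)]\to0$. By Gaussian concentration, outside an event of exponentially small probability, $D(h)\le\epsilon$ and $|g|<\sqrt n+\epsilon\sqrt d$. Then $\mathrm{dist}(h,T)\ge(\alpha^{-1/2}+\epsilon)\sqrt d>|g|$. The assertion for general $v$ follows by scaling.
\end{proof}

\begin{lemma}\label{lem:gini}
Let $Y=\rho g$, where $g$ is standard normal and $\rho\ge0$ is independent of $g$ with $\E[\rho^2]=1$. Then $W_2(U,\mathrm{law}(Y))^2\ge1/\alpha_+$.
\end{lemma}

\begin{proof}
Let $Y'=\rho'g'$ be an independent copy of $Y$, and let $F_Y^{-1}$ be the quantile function of $Y$. For any coupling with $X\sim U$, the comonotonic bound and Jensen's inequality give
\begin{align*}
\E[XY]&\le\sqrt{12}\int_0^1\Big(s-\frac12\Big)F_Y^{-1}(s)\dd s=\frac{\sqrt3}2\,\E|Y-Y'|\\
&=\sqrt{\frac3{2\pi}}\;\E\sqrt{\rho^2+\rho'^2}\le\sqrt{\frac3\pi}.
\end{align*}
Hence $\E[(X-Y)^2]\ge2-2\sqrt{3/\pi}$.
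\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Passing to a principal submatrix, we may take $d=\lceil\alpha n\rceil$. Choose $\epsilon>0$ with $\alpha^{-1/2}+3\epsilon<\alpha_+^{-1/2}$. Obtain $A$ by normalizing the rows $h_i^\T$ of $H$. Outside an event of exponentially small probability, $A$ has rank $n$, the conclusion of Lemma \ref{lem:gordon} holds, and $\big||h_i|/\sqrt n-1\big|\le\epsilon$ for all $i$.

Fix such an $H$ and suppose that $AA^\T\in\mathcal S_d$. Take $V$ from Lemma \ref{lem:www} and put $v=V/\sqrt n$, so that $\E|v|^2=1$. Let $F=\E[\widehat F_{Hv}]$ be the average of the laws of the coordinates of $Hv$. Since $(Hv)_i=(|h_i|/\sqrt n)\,a_i^\T V$, we have $W_2(F,U)\le\epsilon$.

Let $g$ be standard normal and independent of $v$. Joint convexity of $W_2^2$ and Lemma \ref{lem:gordon} give $W_2(F,\mathrm{law}(|v|g))\le\alpha^{-1/2}+2\epsilon$. Hence $W_2(U,\mathrm{law}(|v|g))<\alpha_+^{-1/2}$, contradicting Lemma \ref{lem:gini}.
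\end{proof}

\section{Discussion}

It is useful to compare Theorem \ref{th:main} with the reach of the Gaussian copula. Such a copula has Spearman's rho matrix $R$ precisely when its parameter matrix is $(2\sin(\pi R_{ij}/6))_{d\times d}$, which must be positive semi-definite. In operator norm, this matrix differs from
$$\frac\pi3R-\Big(\frac\pi3-1\Big)I_d$$
by at most $C\|R\|\max_{i\ne j}|R_{ij}|$. If $R=R_{d,n}$ and $d/n\to y\in(0,\infty)$, this error tends to zero in probability, while the least eigenvalue of $R$ tends to $(1-\sqrt y)_+^2$ (see \citealp{DS01}). The Gaussian construction therefore stops working at
$$y=\big(1-\sqrt{1-3/\pi}\,\big)^2\approx0.62.$$
Other copulas work for almost ten times as many variables, at least. For uniformly drawn matrices, where $y=1$, the failure observed by \cite{GH03} is thus asymptotically a limitation of the Gaussian family.

We have determined the order of the dimension at which $R_{d,n}$ ceases to be compatible, but we have not proved that there is a single critical ratio. The constants $\alpha_-$ and $\alpha_+$ come from different relaxations, and we have no reason to expect either to be sharp. The best exponent in Corollary \ref{cor:vol} is also unknown.

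Theorem \ref{th:main} concerns independent normal variables. Rotation invariance enters the probabilistic estimates, but not Theorem \ref{th:exact}. That theorem can be used for other data, including the estimators considered by \cite{WZ26}, whenever its hypotheses can be verified.

Finally, the copula in Theorem \ref{th:main}(i) is obtained through a separation argument. The proof gives no efficient way to simulate from it. The simulation problem raised in \cite{WWW19} remains open here, even for a uniformly drawn correlation matrix.

\end{document}
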